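\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\title{Sharp relaxation rates for the optimal visiting of\\ strongly convex targets in a constant current}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hybrid relaxation of the optimal visiting problem, each of $N$ targets may be discarded at a price, which we take to be $\kappa$ times the distance from it. We determine how fast the relaxed value converges, pointwise, to the exact one. We assume that the velocities range over a fixed strongly convex set, that the targets are strongly convex, and that the running cost is Lipschitz and independent of the discrete state. At every feasible initial state outside the targets, the error is $O(\kappa^{-1/(2^N-1)})$. This rate is attained by a minimum time problem with $N$ unit balls, in every dimension $d\ge2$ and for every such velocity set not containing zero. A fixed accuracy may therefore require a weight that is doubly exponential in $N$. If zero is an admissible velocity, the error is $O(1/\kappa)$. When the velocity set is a unit ball not containing zero, $d\ge2$, and the targets are generic balls, the sharp rate is obtained by replacing $N$ with $\min\{N,d\}$.
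\end{abstract}

\section{Introduction}

In this paper, we measure the distance between two versions of the \emph{optimal visiting} problem. In the exact version, a controlled trajectory must touch $N$ given targets at the least cost; see \citet{BB}. In the relaxed version of \citet{BFM}, the controller may discard a target at any moment and pay a switching cost, the model case being the distance from that target. Those authors describe the relaxed value through a family of Hamilton-Jacobi (HJ) obstacle problems, and they close by proposing to investigate the removal of the relaxation. The natural attempt is to multiply the switching cost by a large weight $\kappa$. We show how far this can go.

We consider the dynamics $y'\in A\subset\R^d$, which is also used in the numerical test for a single player in \citet{BFM2}. The set $A$ and the targets are strongly convex, and the running cost is Lipschitz and independent of the discrete state. The main example is a boat of unit speed in a constant current $w$, that is, $A=\bar B(w,1)$. If $0\notin A$ and $d\ge 2$, we place $N$ unit balls so that the relaxation error is at least
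$$
c\,\kappa^{-1/(2^N-1)}\qquad\text{for all }\kappa\ge1,
$$
with $c>0$ independent of $N$ (Theorem \ref{lower}). For ten discs in the plane, the error in the minimum time is still at least $1/24$ when $\kappa=2^{1023}$. We then prove that no problem in the class has a worse rate, at any feasible initial state outside the targets (Theorem \ref{upper}). It follows that penalizing the power $\theta$ of the distance removes the relaxation at each such state, for a finite weight, if $\theta\le 2^{-N}$, and in general for no larger $\theta$. Finally, we find the worst rate that survives perturbations of the targets, when these are balls and $A=\bar B(w,1)$ (Theorem \ref{generic}).

We know of no earlier rate for this relaxation. Exact penalization in optimal control is usually derived from controllability or constraint qualifications (see, e.g., \citealp{Dol}), which we do not assume. The closest work concerns error bounds for convex systems without the Slater condition, where exponents of the form $2^{-k}$ are well known: see \citet{WP}, \citet{Sturm} and \citet{Lou}. From there we take the repeated squaring behind the examples, and the principle that each step of the facial reduction of \citet{BW} costs a square root. We also use the convex combination argument of \citet{Rob}. Our contribution is to realize the squaring with balls and a constant current, and to count the steps exactly. A visit in a fixed order has $2N$ curved constraints, so charging one step to each would give the exponent $4^{-N}$ in place of $2^{-N}$.

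\section{The optimal visiting problem}

Let $\cN_S(y)$ be the outer normal cone to a convex set $S$ at $y$. We call a nonempty compact convex set $S\subset\R^d$ \emph{strongly convex} if, for some $c>0$,
\begin{equation}
\label{sc}
\xi\cdot(z-y)\le -c\,|\xi|\,|z-y|^2\qquad\text{for all }y,z\in S,\ \xi\in\cN_S(y).
\end{equation}
Points, balls and ellipsoids are examples. By \eqref{sc}, a nonzero vector is normal at only one point of $S$, and the midpoint of two distinct points of $S$ is interior.

Given a horizon $T>0$ and $(x,t)\in\R^d\times[0,T]$, the system is
$$
y'(s)=\alpha(s)\in A\quad\text{for a.e. }s\in\,]t,T],\qquad y(t)=x,
$$
with $\alpha$ measurable. Throughout the paper we assume that
\begin{itemize}
\item[(H1)] $A\subset\R^d$ is strongly convex and is not a point;
\item[(H2)] the targets $\T_1,\dots,\T_N\subset\R^d$ are strongly convex and pairwise disjoint;
\item[(H3)] $\ell:\R^d\times A\times[0,T]\to[0,+\infty[$ is bounded and Lipschitz, and $\lambda\ge0$.
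\end{itemize}
A \emph{plan} $u=(\sigma,\alpha,t_1,\dots,t_N)$ consists of a permutation $\sigma$ (the visiting order), a control $\alpha$, and instants $t=t_0\le t_1\le\dots\le t_N\le T$. Its $j$-th \emph{leg} is the motion during $[t_{j-1},t_j]$. Its running cost and its \emph{miss} are
$$
R(u)=\int_t^{t_N}e^{-\lambda(s-t)}\ell(y(s),\alpha(s),s)\,ds,\qquad
\delta(u)=\max_j\dist(y(t_j),\T_{\sigma(j)}).
$$
The plan is \emph{exact} if $\delta(u)=0$. The value of the exact problem is
$$
W(x,t)=\inf\{R(u):\delta(u)=0\},
$$
and we study it on the set
$$
D=\Big\{(x,t)\in\R^d\times[0,T]:\ x\notin\textstyle\bigcup_j\T_j,\ W(x,t)<+\infty\Big\}.
$$

\subsection{The relaxation: weighted switching costs}

In \citet{BFM}, a label $p\in\{0,1\}^N$ records the discarded targets. For $\kappa\ge1$ and $0<\theta\le1$, we give to a switch from $p$ to $p'$ the cost
$$
C(x,p,p')=\kappa\sum_{j:\,p^j\ne p'^j}\dist(x,\T_j)^\theta .
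$$
The example in that paper is $\kappa=\theta=1$. Since $C$ is additive over the targets, equal instants of a plan can be merged into one switch. The relaxed value for the initial label $(0,\dots,0)$ is therefore
$$
V^{\kappa,\theta}(x,t)=\inf_u\Big(R(u)+\kappa\sum_{j=1}^Ne^{-\lambda(t_j-t)}\dist(y(t_j),\T_{\sigma(j)})^\theta\Big)\le W(x,t).
$$

The gap depends on how much a small miss can save. Let $(x,t)\in D$ and let $k\ge0$ be an integer. We say that the \emph{depth} at $(x,t)$ is
\begin{itemize}
\item[-] \emph{at most $k$}, if there is $K$ such that $W(x,t)-R(u)\le K\delta(u)^{2^{-k}}$ for every plan $u$;
\item[-] \emph{at least $k$}, if there is $c>0$ such that, for every small $\delta>0$, some plan satisfies $\delta(u)\le\delta$ and $W(x,t)-R(u)\ge c\,\delta^{2^{-k}}$.
\end{itemize}
In the sequel, $K$ and $c$ are positive constants which may change from line to line. They may depend on the data and on $(x,t)$, but not on $u$ or $\kappa$.

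\begin{proposition}
\label{rates}
If the depth at $(x,t)\in D$ is at most $k$, then
\begin{itemize}
\item[$(i)$] for $\theta\le2^{-k}$, we have $V^{\kappa,\theta}(x,t)=W(x,t)$ for all large $\kappa$;
\item[$(ii)$] for $\theta>2^{-k}$, we have $W(x,t)-V^{\kappa,\theta}(x,t)\le K\kappa^{-1/(2^k\theta-1)}$.
\end{itemize}
If the depth is at least $k$ and $\theta>2^{-k}$, then $W(x,t)-V^{\kappa,\theta}(x,t)\ge c\,\kappa^{-1/(2^k\theta-1)}$ for all large $\kappa$.
\end{proposition}

\begin{proof}
Put $\beta=2^{-k}$. All plans from $(x,t)$ have a miss below some $\bar\delta$, so the first hypothesis gives
$$
W-V^{\kappa,\theta}\le\sup_{0\le\delta\le\bar\delta}\big(K\delta^\beta-\kappa e^{-\lambda T}\delta^\theta\big).
$$
If $\theta\le\beta$, the supremum is zero for large $\kappa$. If $\theta>\beta$, the bracket is positive only for $\delta^{\theta-\beta}<Ke^{\lambda T}/\kappa$, which gives $(ii)$. The second hypothesis gives $W-V^{\kappa,\theta}\ge c\delta^\beta-N\kappa\delta^\theta$ for small $\delta$, and we choose $\delta^{\theta-\beta}=c/(2N\kappa)$.
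\end{proof}

\subsection{A family of slalom problems}
\label{slaloms}

Here we suppose that $d\ge2$ and $0\notin A$. A velocity $b\in A$ and a unit vector $\nu$ form a \emph{grazing pair} if $\nu\cdot b=0$ and $\nu\cdot a\le0$ on $A$. By \eqref{sc}, we then have $\nu\cdot a<0$ on $A\setminus\{b\}$.

There are two grazing pairs with different velocities. Indeed, the cone generated by $A$ is closed and convex, and has a compact base of dimension $d-1\ge1$. Its boundary thus contains two distinct rays. Each of them meets $A$ and lies in a supporting hyperplane of the cone.

A \emph{slalom} of length $m$ from $x$ is given by grazing pairs $(b_j,\nu_j)$ and numbers $L_j,r_j\ge1$, for $j=1,\dots,m$, with $b_j\ne b_{j-1}$ for $j\ge2$. It defines the points and closed balls
$$
y_0^*=x,\qquad y_j^*=y_{j-1}^*+L_jb_j,\qquad B_j=\bar B(y_j^*+r_j\nu_j,\,r_j).
$$
The midpoints $\bar b_j=(b_{j-1}+b_j)/2$ are interior to $A$. We fix $\rho\in\,]0,1/2]$ with $\bar B(\bar b_j,\rho)\subset A$ for all $j\ge2$, and $M\ge1$ with $|b_j|^2\le M$ for all $j$. We put $c_0=\rho/M$ and, for $\eps\in\,]0,1]$,
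\begin{equation}
\label{points}
s_j=c_0\,\eps^{2^{m-j}},\qquad q_j=Ms_j^2=\rho s_{j-1},\qquad y_j^\eps=y_j^*-s_jb_j+q_j\nu_j .
\end{equation}
The idea is that turning early by $s_{j-1}$ at one ball allows us to turn early by about $\sqrt{s_{j-1}}$ at the next.

\begin{lemma}
\label{slalom}
For every slalom the following holds.
\begin{itemize}
\item[$(i)$] If $y(t_0)=x$ and $y(t_j)\in B_j$, with $t_0\le\dots\le t_m$, then $y(t_j)=y_j^*$ and $t_j-t_{j-1}=L_j$ for all $j$.
\item[$(ii)$] We have $y_j^\eps\in B_j$, and a trajectory from $x+q_1\nu_1$ passes through $y_1^\eps,\dots,y_m^\eps$ in total time $\sum_jL_j-c_0\eps$.
\item[$(iii)$] Such a trajectory also exists if $q_1$ is replaced by $0$, both in the starting point and in $y_1^\eps$. It then starts at $x$, meets $B_2,\dots,B_m$, and misses $B_1$ by at most $\frac12c_0\eps^{2^m}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(i)$, suppose that $y(t_{j-1})=y^*_{j-1}$. The function $z\mapsto\nu_j\cdot(z-y_j^*)$ vanishes at $y_{j-1}^*$, does not increase along trajectories, and is positive on $B_j\setminus\{y_j^*\}$. Hence $y(t_j)=y_j^*$ and $\nu_j\cdot\alpha=0$ a.e. on the leg. Thus $\alpha=b_j$ there, and the leg lasts $L_j$.

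For $(ii)$, note that $s_j\le1/2$ and $q_j\le1\le r_j$. The squared distance of $y_j^\eps$ from the centre of $B_j$ is
$$
s_j^2|b_j|^2+(r_j-q_j)^2\le r_j^2-q_j(2r_j-1-q_j)\le r_j^2 .
$$
We reach $y_1^\eps$ with velocity $b_1$ in time $L_1-s_1$. For $j\ge2$, we write
$$
y_j^\eps-y_{j-1}^\eps=(L_j-s_j-s_{j-1})\,b_j+2s_{j-1}\Big(\bar b_j+\frac{q_j\nu_j-q_{j-1}\nu_{j-1}}{2s_{j-1}}\Big).
$$
Since $0\le q_{j-1}\le q_j=\rho s_{j-1}$, the vector in the large brackets lies in $\bar B(\bar b_j,\rho)\subset A$. So this leg can be run in time $L_j-s_j+s_{j-1}$. The times add up to $\sum_jL_j-s_m$, as claimed.

The construction of the legs remains valid with $0$ in place of $q_1$. This moves $y_1^\eps$ by $\rho s_0\le\frac12c_0\eps^{2^m}$, which proves $(iii)$.
\end{proof}

\begin{theorem}
\label{lower}
Assume (H1), $d\ge2$ and $0\notin A$, and take $\ell\equiv1$, $\lambda=0$. There is $c_0>0$, depending only on $A$, with the following properties.
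\begin{itemize}
\item[$(i)$] For every $N$ there are $N$ disjoint unit balls and a horizon such that $(0,0)\in D$, the depth at $(0,0)$ is at least $N$, and
\begin{equation}
\label{explicit}
W(0,0)-V^{\kappa,1}(0,0)\ge\frac{c_0}{2}\,\kappa^{-1/(2^N-1)}\qquad\text{for all }\kappa\ge1.
\end{equation}
\item[$(ii)$] For the same data, let $D_0=\{x:(x,0)\in D\}$. On $D_0$, the function $W(\cdot,0)$ is not H\"older continuous at $0$ with any exponent larger than $2^{-N}$. Every $\kappa$-Lipschitz function $U$, with $\kappa\ge1$, satisfies
$$
\sup_{x\in D_0}|U(x)-W(x,0)|\ge\frac{c_0}{4}\,\kappa^{-1/(2^N-1)}.
$$
\item[$(iii)$] For every $N\ge2$ there are $N$ disjoint unit balls and a horizon such that $D$ has nonempty interior and the depth is at least $N-1$ at every point of $D$.
\end{itemize}
\end{theorem}

\begin{proof}
We use slaloms from the origin which alternate between two fixed grazing pairs, with $r_j=1$ and $L_j=L$. Then $c_0$ depends only on $A$. Choose a vector $e$ with $e\cdot a>0$ on $A$. For large $L$, the balls $\bar B(0,1),B_1,B_2,\dots$ have disjoint projections on $e$, in increasing order. This forces the visiting order of an exact plan.

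For $(i)$, take $m=N$, $\T_j=B_j$ and any $T\ge NL$. By Lemma \ref{slalom}$(i)$, $W(0,0)=NL$. By Lemma \ref{slalom}$(iii)$, the depth is at least $N$ and
$$
W(0,0)-V^{\kappa,1}(0,0)\ge c_0\eps-\tfrac12\kappa c_0\eps^{2^N}.
$$
The choice $\eps=\kappa^{-1/(2^N-1)}$ gives \eqref{explicit}.

For $(ii)$, Lemma \ref{slalom}$(ii)$ provides $x_\eps\in D_0$ with $|x_\eps|\le\frac12c_0\eps^{2^N}$ and $W(0,0)-W(x_\eps,0)\ge c_0\eps$. This proves the first assertion. With the same choice of $\eps$ as above, $|U(0)-U(x_\eps)|\le c_0\eps/2$. Hence $U$ differs from $W(\cdot,0)$ by at least $c_0\eps/4$ at one of the two points.

For $(iii)$, take $m=N-1$ and add the target $B_0=\bar B(-\nu_1,1)$. For large $L$, it must be visited first. We have $\nu_1\cdot z<0$ on $B_0\setminus\{0\}$ and $\nu_1\cdot z\ge0$ on $B_1$. Since $\nu_1\cdot y$ does not increase, every exact plan visits $B_0$ at the origin, and then takes a further time $(N-1)L$. Given $(x,t)\in D$, choose an exact plan of cost at most $W(x,t)+c_0\eps/2$, and replace this final part by the trajectory of Lemma \ref{slalom}$(iii)$. The new plan has running cost at most $W(x,t)-c_0\eps/2$ and miss at most $\eps^{2^{N-1}}$. Finally, for large $s$ and $T>s+(N-1)L$, the set $D$ contains $(-sa,t)$ for all $a\in A$ and all small $t\ge0$.
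\end{proof}

The plan in $(i)$ discards one target at a time and misses only the first. So \eqref{explicit} holds for every switching cost which is $\kappa$-Lipschitz in $x$ and vanishes when a single target is discarded at one of its own points.

For example, let $A=\bar B((2,0),1)\subset\R^2$. The grazing velocities are $(3/2,\pm\sqrt3/2)$, and we may take $\rho=1/2$, $M=3$ and $L=2$. The $j$-th disc has centre $(3j-\frac12,\frac{3\sqrt3}2)$ for odd $j$ and $(3j-\frac12,-\frac{\sqrt3}2)$ for even $j$. With ten discs, $W(0,0)=20$, whereas $V^{\kappa,1}(0,0)\le20-\frac1{24}$ for $1\le\kappa\le2^{1023}$.

\subsection{Visits in a fixed order: multipliers and estimates}
\label{fixed}

We return to (H1)--(H3). We fix $(x,t)\in D$ and an order admitting an exact plan, and we relabel the targets so that $\sigma$ is the identity. All plans in this subsection have this order. The \emph{skeleton} of a plan is
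$$
z(u)=(y_j,v_j,\tau_j)_{j=1}^N\in\R^{(2d+1)N},\qquad y_j=y(t_j),\quad v_j=y_j-y_{j-1},\quad\tau_j=t_j-t_{j-1},
$$
where $y_0=x$. By convexity $v_j\in\tau_jA$, so each skeleton is also produced by a control that is constant on every leg.

We fix an exact plan $u^*$ of this kind, with velocities $a_j^*$ and skeleton $z^*=(y_j^*,v_j^*,\tau_j^*)_j$. Since the targets are disjoint and do not contain $x$, we have $\tau_j^*>0$ and $a_j^*\ne0$.

For $P,Q\subset\{1,\dots,N\}$, let $\Pi(P,Q)\subset\R^{(2d+1)N}$ be the polyhedron defined by
$$
v_j=y_j-y_{j-1}\ \ (\text{all }j),\qquad\sum_j\tau_j\le T-t,\qquad y_j=y_j^*\ \ (j\in P),\qquad v_j=\tau_ja_j^*\ \ (j\in Q).
$$
It contains $z^*$. One should think of $P$ and $Q$ as the visiting points and the velocities already known to be forced.

A \emph{multiplier} for $(P,Q)$ is a family of vectors $\eta_j\in\cN_{\T_j}(y_j^*)$ and $\xi_j\in\cN_A(a_j^*)$, not all zero, with $\eta_j=0$ on $P$ and $\xi_j=0$ on $Q$, such that
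\begin{equation}
\label{mult}
\Lambda(z):=\sum_j\eta_j\cdot(y_j-y_j^*)+\sum_j\xi_j\cdot(v_j-\tau_ja_j^*)\ge0\qquad\text{for all }z\in\Pi(P,Q).
\end{equation}
It produces the pair
$$
P'=P\cup\{j:\eta_j\ne0\},\qquad Q'=Q\cup\{j:\xi_j\ne0\}.
$$
A \emph{chain} of length $k$ is a sequence $(P_i,Q_i)_{i=0}^k$ in which each pair is produced in this way from the previous one, starting from $P_0=\{j:\T_j\text{ is a point}\}$ and $Q_0=\emptyset$.

\begin{lemma}
\label{count}
In a chain of length $k$ we have $|P_k\cap Q_k|\ge k$. In particular, $k\le N$.
\end{lemma}

\begin{proof}
We set $\xi_{N+1}=0$, and note that $N+1$ never belongs to $Q$. We first show that every pair of the chain satisfies
\begin{equation}
\label{inv}
j\notin P\quad\Longrightarrow\quad(j\in Q\iff j+1\in Q).
\end{equation}
This is clear for $Q_0=\emptyset$. Suppose it holds for $(P,Q)$, and take a multiplier. If $j\notin P\cup Q$, then $j+1\notin Q$. Starting from $z^*$, we can add any vector to $y_j$ and $v_j$, and subtract it from $v_{j+1}$ if $j<N$, without leaving $\Pi(P,Q)$. Hence \eqref{mult} gives
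\begin{equation}
\label{jump}
\eta_j+\xi_j-\xi_{j+1}=0\qquad\text{for }j\notin P\cup Q.
\end{equation}
Now let $j\notin P'$. If $j\in Q$, then both $j$ and $j+1$ lie in $Q\subset Q'$. Otherwise neither lies in $Q$, and $\xi_j=\xi_{j+1}$ by \eqref{jump}. In both cases \eqref{inv} holds for $(P',Q')$.

It remains to see that $P'\cap Q'$ is strictly larger than $P\cap Q$. If $Q'\ne Q$, let $j$ be the largest element of $Q'\setminus Q$. Then $j\in P'$, since otherwise \eqref{inv}, applied to both pairs, would put $j+1$ in $Q'\setminus Q$. If $Q'=Q$, all the $\xi_j$ vanish, so $\eta_j\ne0$ for some $j\notin P$. By \eqref{jump}, this $j$ lies in $Q$. In either case $j\in(P'\cap Q')\setminus(P\cap Q)$.
\end{proof}

We measure how far a plan is from respecting the targets and the forced quantities by
$$
E_{P,Q}(u)=\delta(u)+\sum_{j\in P}|y_j-y_j^*|+\sum_{j\in Q}\int_{t_{j-1}}^{t_j}|\alpha(s)-a_j^*|\,ds .
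$$
This is bounded over all plans. By the theorem of \citet{Hof}, the distance from a nonempty polyhedron is at most a constant times the largest violation of its defining linear equations and inequalities. Therefore
\begin{equation}
\label{hoffman}
\dist(z(u),\Pi(P,Q))\le KE_{P,Q}(u).
\end{equation}
We denote by $\hat y_j$ the projection of $y_j$ on $\T_j$, so that $|y_j-\hat y_j|\le\delta(u)$.

\begin{lemma}
\label{root}
For a chain of length $k$, every plan satisfies $E_{P_k,Q_k}(u)\le K\delta(u)^{2^{-k}}$.
\end{lemma}

\begin{proof}
Clearly $E_{P_0,Q_0}\le(N+1)\delta$, so it suffices to prove $E_{P',Q'}\le K\sqrt{E_{P,Q}}$ for one step. By \eqref{mult} and \eqref{hoffman}, $\Lambda(z(u))\ge-KE_{P,Q}(u)$. On the other hand, $v_j-\tau_ja_j^*$ is the integral of $\alpha-a_j^*$ over the $j$-th leg, so \eqref{sc} gives
$$
\Lambda(z(u))\le K\delta(u)-c\sum_j|\eta_j|\,|\hat y_j-y_j^*|^2-c\sum_j|\xi_j|\int_{t_{j-1}}^{t_j}|\alpha-a_j^*|^2ds .
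$$
Both sums are thus at most $KE_{P,Q}(u)$. We conclude by the Cauchy-Schwarz inequality and the boundedness of $E_{P,Q}$.
\end{proof}

When a chain cannot be continued, a plan can be made exact at a linear price.

\begin{lemma}
\label{repair}
If $P\supset P_0$ and $(P,Q)$ has no multiplier, then $W(x,t)\le R(u)+KE_{P,Q}(u)$ for every plan $u$.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi(P,Q)$, and let $G\subset\R^{(2d+1)N}$ be the nonempty open convex set defined by
$$
\tau_j>0\ \ (\text{all }j),\qquad y_j\in\inter\T_j\ \ (j\notin P),\qquad v_j/\tau_j\in\inter A\ \ (j\notin Q).
$$
We have $z^*\in\overline G\cap\Pi$. Suppose that $G\cap\Pi=\emptyset$. Then some nonzero linear form $\sum_j(\eta_j\cdot y_j+\xi_j\cdot v_j-h_j\tau_j)$ attains at $z^*$ both its maximum over $\overline G$ and its minimum over $\Pi$. The set $\overline G$ is a product, and we vary its factors separately. Varying $y_j$ gives $\eta_j=0$ for $j\in P$, and $\eta_j\in\cN_{\T_j}(y_j^*)$ otherwise. Varying $v_j$ gives $\xi_j=0$ for $j\in Q$, and $\xi_j\in\cN_A(a_j^*)$ otherwise. Scaling $(v_j^*,\tau_j^*)$ gives $h_j=\xi_j\cdot a_j^*$. Hence $(\eta,\xi)$ is a multiplier, contrary to the hypothesis. We can therefore fix $\bar z\in G\cap\Pi$.

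Let $E=E_{P,Q}(u)$. If $E=0$, the plan is exact and there is nothing to prove. Let $\hat z$ be obtained from $z(u)$ by replacing each $y_j$ with $\hat y_j$, keeping $v_j$ and $\tau_j$. By \eqref{hoffman}, there is $z'\in\Pi$ with $|z'-\hat z|\le K_1E$, where $K_1$ does not depend on $u$. Fix $K_2$ with $\bar B(\bar z,K_1/K_2)\subset G$, and put $\mu=K_2E$. If $\mu\ge1/2$, the claim follows from $R\ge0$ and $W(x,t)<+\infty$. Otherwise we set
$$
z''=\bar z+\frac{1-\mu}{\mu}(z'-\hat z)\in G,\qquad
\tilde z=(1-\mu)z'+\mu\bar z=(1-\mu)\hat z+\mu z''.
$$
The first expression shows that $\tilde z\in\Pi$, so $\tilde y_j=y_j^*\in\T_j$ for $j\in P$. The second shows that $\tilde y_j\in\T_j$ for $j\notin P$, and that $\tilde\tau_j=(1-\mu)\tau_j+\mu\tau_j''>0$ for all $j$.

We build a plan $\tilde u$ with skeleton $\tilde z$. On a leg $j\in Q$, we use $a_j^*$ for the time $\tilde\tau_j$. On a leg $j\notin Q$, we first use $\alpha|_{[t_{j-1},t_j]}$, composed with the affine change of time that shortens its duration to $(1-\mu)\tau_j$. We then use $v_j''/\tau_j''\in A$ for the time $\mu\tau_j''$. The displacement is $\tilde v_j$ in both cases, so $\tilde u$ is exact and ends by the time $T$.

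To compare the costs, let $\varphi(s)=\tilde t_{j-1}+(1-\mu)(s-t_{j-1})$ on $]t_{j-1},t_j[$. This map is injective, has slope $1-\mu$, and omits a subset of $[t,\tilde t_N]$ of measure $\mu\sum_j\tau_j''\le KE$. Moreover,
$$
|\varphi(s)-s|\le KE,\qquad\int_t^{t_N}|\tilde\alpha(\varphi(s))-\alpha(s)|\,ds\le E .
$$
Integrating the velocities, we get $|\tilde y(\varphi(s))-y(s)|\le KE$. By (H3), $W(x,t)\le R(\tilde u)\le R(u)+KE$.
\end{proof}

\subsection{Comparison of the two models}

We now put the orders together.

\begin{proposition}
\label{chains}
Let $(x,t)\in D$. Suppose that, for every order admitting an exact plan, all chains have length at most $k$. Then the depth at $(x,t)$ is at most $k$.
\end{proposition}

\begin{proof}
There are finitely many orders, so we treat one at a time. Its skeletons form a compact set. If it admits no exact plan, the miss is thus bounded away from zero, and the required inequality follows from $R\ge0$. Otherwise, take a chain that cannot be continued, of length $k'\le k$. Since the miss is bounded, Lemmas \ref{root} and \ref{repair} give
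\[
W(x,t)-R(u)\le K\delta(u)^{2^{-k'}}\le K\delta(u)^{2^{-k}}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{upper}
Under (H1)--(H3), the depth is
\begin{itemize}
\item[$(i)$] at most $N$ at every point of $D$;
\item[$(ii)$] at most $N-1$ at almost every point of $D$;
\item[$(iii)$] at most $1$ at every point of $D$, and at most $0$ at almost every point, if $0\in A$.
\end{itemize}
In particular, at every $(x,t)\in D$,
$$
0\le W(x,t)-V^{\kappa,1}(x,t)\le K\kappa^{-1/(2^N-1)},
$$
and, for $\theta\le2^{-N}$, we have $V^{\kappa,\theta}(x,t)=W(x,t)$ for all large $\kappa$.
\end{theorem}

\begin{proof}
Assertion $(i)$ follows from Lemma \ref{count} and Proposition \ref{chains}. The last statement then follows from Proposition \ref{rates}.

For $(ii)$, let $D_\sigma\subset\R^d\times[0,T]$ be the set of initial states admitting an exact plan of order $\sigma$. The conditions defining an exact skeleton are jointly convex in $(x,t,z)$. Hence $D_\sigma$ is convex and its boundary is a null set. We discard these boundaries, and consider a chain of length $k$ for the order $\sigma$ at an interior point $(x,t)$ of $D_\sigma$. Take $b\in A\setminus\{a_1^*\}$. For small $s>0$ we have $(x+sb,t+s)\in D_\sigma$, so some exact plan from $(x,t)$ begins its first leg with the velocity $b$. By Lemma \ref{root}, $E_{P_k,Q_k}$ vanishes on this plan. Therefore
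\begin{equation}
\label{first}
1\notin Q_k ,
\end{equation}
and Lemma \ref{count} gives $k\le N-1$.

For $(iii)$, fix an order. If it admits no exact plan, or if $(P_0,\emptyset)$ has no multiplier, the proof of Proposition \ref{chains} gives $W-R(u)\le K\delta(u)$ for this order. Suppose instead that a multiplier exists. By Lemma \ref{count}, some $\xi_i$ is nonzero. Applying \eqref{sc} to the point $0\in A$, we get $\xi_i\cdot a_i^*\ge c|\xi_i||a_i^*|^2>0$. In $\Pi(P_0,\emptyset)$ the $\tau_j$ are constrained only through their sum, so \eqref{mult} forces all the numbers $\xi_j\cdot a_j^*$ to be equal. Hence $Q_1=\{1,\dots,N\}$. By \eqref{first}, this case does not occur at interior points of $D_\sigma$, which proves the almost everywhere claim.

When it does occur, \eqref{inv} gives $N\in P_1$. For $j\notin P_1$, \eqref{jump} gives $\xi_j=\xi_{j+1}\ne0$, and so $a_j^*=a_{j+1}^*$. Thus, if $i<j$ are consecutive elements of $P_1\cup\{0\}$, the plan $u^*$ has a constant velocity $a\ne0$ on $[t_i^*,t_j^*]$. For any plan $u$, with $E=E_{P_1,Q_1}(u)$, we have
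$$
|y_j-y_i-(t_j-t_i)a|\le E,\qquad|y_j-y_i-(t_j^*-t_i^*)a|\le E .
$$
It follows that $|t_j-t_j^*|\le KE$ for all $j\in P_1$, including $j=N$. The two controls are then within $KE$ in $L^1(t,\min\{t_N,t_N^*\})$, and the trajectories are uniformly within $KE$ on that interval. By (H3) and Lemma \ref{root},
\[
W(x,t)\le R(u^*)\le R(u)+KE\le R(u)+K\delta(u)^{1/2}.\qedhere
\]
\end{proof}

By Theorem \ref{lower}, assertions $(i)$ and $(ii)$ are sharp for every $A$ satisfying (H1) with $0\notin A$ and $d\ge2$. In the example of Theorem \ref{lower}$(i)$, Proposition \ref{rates} and the monotonicity in $\kappa$ show that $V^{\kappa,\theta}(0,0)<W(0,0)$ for all $\kappa$ whenever $\theta>2^{-N}$.

\subsection{Stability under perturbations of the targets}

The balls of a slalom are in special position. We now ask how much of the depth remains if they are moved slightly and the initial state is allowed to follow. A \emph{configuration} is a family of $N$ disjoint balls $\T_j=\bar B(x_j,r_j)$ with $r_j>0$. Configurations form an open subset of $\R^{N(d+1)}$.

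We use the following facts \citep[Chapters 2 and 4]{vdD}. A set defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic set has empty interior if and only if it has positive codimension, and its closure is then a null set. If $\pi$ is a linear map and all its nonempty fibres in a semialgebraic set $Z$ have dimension at most $n$, then $\dim Z\le\dim\pi(Z)+n$. If they all have dimension at least $n$, the reverse inequality holds.

\begin{theorem}
\label{generic}
Let $d\ge2$ and $A=\bar B(w,1)$. Put $k=\min\{N,d\}$ if $|w|>1$, and $k=1$ if $|w|\le1$.
\begin{itemize}
\item[$(i)$] For every $T$ there is an open set of configurations, of full measure, for which the depth is at most $k$ at every point of $D$, for all $\ell,\lambda$ satisfying (H3).
\item[$(ii)$] There are a horizon, data $\ell,\lambda$ satisfying (H3), and a nonempty open set of configurations, each of which has a point of $D$ of depth at least $k$.
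\end{itemize}
\end{theorem}

\begin{proof}[Proof of $(i)$]
By Theorem \ref{upper} and Proposition \ref{chains}, it suffices to exclude chains of length $d+1$. Fix an order, relabelled as the identity, and a sequence $(P_i,Q_i)_{i=0}^{d+1}$ with $P_0=Q_0=\emptyset$. There are finitely many choices. Let $Z$ be the set of all $(x,t,(x_j,r_j)_j)$ such that $(x,t)\in D$ and this sequence is a chain for some $u^*$. It is semialgebraic, and we may assume that it is nonempty.

We first show that each step of the chain costs one dimension. We use the linear coordinates $(x,t,(g_j,r_j)_j)$, where $g_j=x_j-x_{j-1}$ and $x_0=x$. Let $Z_i$ be the projection of $Z$ on the coordinates
$$
\pi_i=\big(t,\ (r_j)_{j\in P_i},\ (g_j)_{j\in Q_i}\big).
$$
Consider the following system in the unknowns $o_j\in\R^d$ and $\tau_j>0$, $j=1,\dots,N$, with $o_0=0$:
\begin{equation}
\tag{$S_i$}
\sum_j\tau_j\le T-t,\qquad|o_j|\le r_j\ \ (j\in P_i),\qquad g_j+o_j-o_{j-1}\in\tau_jA\ \ (j\in Q_i).
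\end{equation}
It depends only on $\pi_i$. It is solvable at every point of $Z_i$, by $o_j=y_j^*-x_j$ and $\tau_j=\tau_j^*$.

Fix a point of $Z$, and let $\Lambda_i$ be the function \eqref{mult} of the $i$-th step of its chain. Using the data of this point, we associate with $(o,\tau)$ the vector $z$ with entries $y_j=x_j+o_j$, $v_j=y_j-y_{j-1}$ and $\tau_j$. Every solution of $(S_i)$ gives $z\in\Pi(P_i,Q_i)$. This is clear for $i=0$. For $i\ge1$, a solution of $(S_i)$ solves $(S_{i-1})$, so $\Lambda_i(z)\ge0$ by induction. All terms of $\Lambda_i(z)$ are nonpositive. They therefore vanish, and \eqref{sc} yields the new equations of $\Pi(P_i,Q_i)$.

Let $(\eta,\xi)$ be the $i$-th multiplier. For small $\eps>0$, replace each $r_j$ by $r_j-\eps|\eta_j|$ and each $g_j$ by $g_j+\eps\xi_j$. This leaves $\pi_{i-1}$ unchanged. A solution of the perturbed system $(S_i)$ would solve the original $(S_{i-1})$. The associated $z$, formed with the original data, would then satisfy
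$$
0\le\Lambda_i(z)\le-\eps\sum_j\big(|\eta_j|^2+|\xi_j|^2\big)<0 .
$$
Here we used $\eta_j\cdot(y_j^*-x_j)=r_j|\eta_j|$, and $v_j+\eps\xi_j\in\tau_jA$ for $j\in Q_i$. So the perturbed point is not in $Z_i$. Hence every fibre of the projection $Z_i\to Z_{i-1}$ has empty interior in the space of the new coordinates. By induction $Z_i$ has codimension at least $i$, and therefore $\dim Z\le N(d+1)$.

Next, $Z$ is stable under moving $(x,t)$ to $(x+sa_1^*,t+s)$ for small $s>0$. Indeed, deleting the initial piece of $u^*$ translates each polyhedron by $(v_1,\tau_1)\mapsto(v_1-sa_1^*,\tau_1-s)$, and each $\Lambda_i$ is invariant under this translation. Thus the nonempty fibres of $Z$ over the configurations have dimension at least one. The configurations that occur in $Z$ then form a set of dimension at most $N(d+1)-1$. We remove the closures of these finitely many sets.
\end{proof}

\begin{proof}[Proof of $(ii)$]
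Choose an orthonormal basis $e_0,\dots,e_{d-1}$ with $w=\omega e_0$ and $\omega\ge0$. We take $\lambda=0$ and $\ell=1-e_1\cdot a\ge0$, so that
\begin{equation}
\label{linear}
R(u)=t_N-t-e_1\cdot(y(t_N)-x).
\end{equation}
Put $m=k-1$. Then $m\le d-1$ and $m<N$, and $m\ge1$ only if $\omega>1$. When $\omega>1$, each unit vector $n\perp e_0$ gives the grazing pair
$$
\nu(n)=-\omega^{-1}e_0+\sqrt{1-\omega^{-2}}\;n,\qquad b(n)=w+\nu(n).
$$
The reference configuration starts with the slalom of length $m$ from $x=0$ with directions $n_j=e_j$ and radii $2$. It continues with $N-m$ balls of radius $2$ centred on the half-line from $y_m^*$ in the direction $e_0$. We take the $L_j>1$ and the spacings so large that $x,\T_1,\dots,\T_N$ have disjoint projections on $e_0$, in increasing order, and that $\dist(y_m^*,\T_N)>1+\omega$.

We claim that, in every nearby configuration, the first $m$ balls still form a slalom, with parameters $(x,L_j,n_j)$ close to the reference ones. If $m=0$, we keep $x=0$. Otherwise, the centres of a slalom are given by
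$$
x_1=x+L_1b_1+r_1\nu_1,\qquad x_j-x_{j-1}=L_jb_j+r_j\nu_j-r_{j-1}\nu_{j-1}\quad(2\le j\le m).
$$
By the implicit function theorem, it suffices that the differential of these $m$ expressions with respect to $(x,L_j,n_j)$ be onto at the reference point. Let $(\zeta_1,\dots,\zeta_m)$ be orthogonal to its range, and set $\zeta_{m+1}=0$. Varying $x$ gives $\zeta_1=0$. Varying $n_j$ in the direction $e_i$, for $1\le i\le d-1$ and $i\ne j$, gives
$$
(L_j+r_j)\,\zeta_j\cdot e_i=r_j\,\zeta_{j+1}\cdot e_i .
$$
For fixed $i$, we obtain $\zeta_j\cdot e_i=0$ for $j\le i$ by going up from $\zeta_1$, and for $j>i$ by going down from $\zeta_{m+1}$. So each $\zeta_j$ is parallel to $e_0$. Varying $L_j$ gives $\zeta_j\cdot b_j=0$, while $e_0\cdot b_j=\omega-\omega^{-1}>0$. Hence all the $\zeta_j$ vanish, and the claim follows.

We now choose the initial time. For nearby configurations, the equation $|x_N-y_m^*-Lw|=L+r_N$ has a solution $L>1$ for which the unit vector $\nu=(x_N-y_m^*-Lw)/(L+r_N)$ is close to $e_0$. Indeed, at the reference configuration there is such a solution with $\nu=e_0$, and the $L$-derivative of the difference of the two sides is $-\omega-1\ne0$. Put
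$$
y_N^*=y_m^*+L(w+\nu)=x_N-r_N\nu,\qquad t=T-L-\sum_{j\le m}L_j ,
$$
where $T$ is fixed so large that $t>0$ for all nearby configurations. The segment $[y_m^*,y_N^*]$ crosses the interiors of $\T_{m+1},\dots,\T_{N-1}$, so $(x,t)\in D$.

Every exact plan is at $y_m^*$ at the time $T-L$. This is trivial for $m=0$, and follows from the forced order and Lemma \ref{slalom}$(i)$ for $m\ge1$. The function $\nu\cdot a$ has a positive maximum on $A$, attained only at $w+\nu$, and $\nu\cdot(z-y_N^*)\ge0$ on $\T_N$. Hence every exact plan ends at $y_N^*$ at the time $T$. By \eqref{linear}, any plan with $t_N=T$ satisfies
\begin{equation}
\label{gain}
W(x,t)-R(u)=e_1\cdot(y(T)-y_N^*).
\end{equation}
Fix a unit vector $\zeta\perp\nu$ with $e_1\cdot\zeta>0$. The plans below end with a segment close to $[y_m^*,y_N^*]$, so they still meet $\T_{m+1},\dots,\T_{N-1}$ in this order.

If $m=0$, we use the velocity $w+\nu\cos\gamma+\zeta\sin\gamma$ up to the time $T$. For small $\gamma>0$, the miss is $O(\gamma^2)$ and the gain \eqref{gain} is at least $c\gamma$. So the depth is at least $1$.

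If $m\ge1$, we follow the trajectory of Lemma \ref{slalom}$(iii)$. With $s=c_0\eps$, it arrives at the time $T-L-s$ at a point $y_m^\eps=y_m^*-sb_m+q\nu_m$, where $0\le q\le s$. Put $\gamma=\sqrt{s/2}$ and
$$
y_N^\eps=y_N^*+\gamma\zeta+\gamma^2\nu .
$$
This point lies in $\T_N$, because $\gamma\le1\le r_N$. Since $b_m=w+\nu_m$, and since $\nu\cdot\nu_m$ is close to $-1/\omega$ and so is negative, we have for small $\eps$
\begin{align*}
|y_N^\eps-y_m^\eps-(L+s)w|^2&=|(L+\gamma^2)\nu+\gamma\zeta+(s-q)\nu_m|^2\\
&\le L^2+(L+\tfrac12)s+o(s)\le(L+s)^2 .
\end{align*}
Thus a constant admissible velocity leads from $y_m^\eps$ to $y_N^\eps$ at the time $T$. The miss of this plan is at most $\eps^{2^m}$, and its gain \eqref{gain} is at least $c\sqrt\eps$. So the depth is at least $m+1=k$.
\end{proof}

\section{Conclusion}

Under (H1)--(H3), the relaxation of \citet{BFM} can be removed at each point of $D$ by a switching cost of H\"older exponent $2^{-N}$. When $0\notin A$ and $d\ge2$, no larger power of the distance works in general. The distance itself then has the sharp worst-case rate $\kappa^{-1/(2^N-1)}$. For $A=\bar B(w,1)$ with $|w|>1$ and for spherical targets, this rate persists on an open set of configurations exactly when $N\le d$.

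Our upper bounds are pointwise, and their constants and thresholds depend on the data and on the initial state. They also rely on the convexity of a visit in a fixed order, which is generally lost when the dynamics depends on the position. The examples, on the other hand, limit any convergence theorem for a larger class. Finding sharp rates for variable currents, and for data depending on the discrete state, remains open.

\begin{thebibliography}{99}

\bibitem[Bagagiolo and Benetton(2012)]{BB}
Bagagiolo, F. and Benetton, M. (2012). About an optimal visiting problem. \emph{Appl. Math. Optim.}, 65, 31--51.

\bibitem[Bagagiolo et~al.(2020)]{BFM}
Bagagiolo, F., Festa, A., and Marzufero, L. (2020). A hybrid control framework for an optimal visiting problem. arXiv:2012.07705.

\bibitem[Bagagiolo et~al.(2022)]{BFM2}
Bagagiolo, F., Festa, A., and Marzufero, L. (2022). Hybrid control for optimal visiting problems for a single player and for a crowd. \emph{NoDEA Nonlinear Differential Equations Appl.}, 29. arXiv:2012.08596.

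\bibitem[Borwein and Wolkowicz(1981)]{BW}
Borwein, J.M. and Wolkowicz, H. (1981). Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83, 495--530.

\bibitem[Dolgopolik(2019)]{Dol}
Dolgopolik, M.V. (2019). Exact penalty functions for optimal control problems II: exact penalisation of terminal and pointwise state constraints. arXiv:1909.09886.

\bibitem[Hoffman(1952)]{Hof}
Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 263--265.

\bibitem[Louren\c{c}o(2021)]{Lou}
Louren\c{c}o, B.F. (2021). Amenable cones: error bounds without constraint qualifications. \emph{Math. Program.}, 186, 1--48.

\bibitem[Robinson(1975)]{Rob}
Robinson, S.M. (1975). An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control}, 13, 271--273.

\bibitem[Sturm(2000)]{Sturm}
Sturm, J.F. (2000). Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10, 1228--1248.

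\bibitem[van~den Dries(1998)]{vdD}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[Wang and Pang(1994)]{WP}
Wang, T. and Pang, J.-S. (1994). Global error bounds for convex quadratic inequality systems. \emph{Optimization}, 31, 1--12.

\end{thebibliography}

\end{document}
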